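# Finding the minimal collapsible set of an undirected graphical model in time $O((n+m)^{1.343})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every set of variables in a multinomial, Gaussian or mixed undirected graphical model lies in a unique minimal set onto which the model is collapsible. For a graph with $n$ vertices and $m$ edges, the known algorithms find this set in time $O(nm)$. Writing $M=n+m$, we give a deterministic algorithm that takes time $O(M^{1.343})$ with fast matrix multiplication, $O(M^{3/2})$ without it, and $O(M\log^2M)$ when the clique number is bounded. After one run, each further set of variables costs only $O(\log M)$ time per vertex and edge of the collapsed graph. We also show that, up to an additive $O(M\log^2M)$, finding the minimal set is equivalent to listing the simplicial vertices of a graph of size $O(M)$.

*Key words and phrases.* Collapsibility, decomposition, graphical models, monophonic convexity.

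## 1. Introduction and preliminaries

An analysis based on a large graphical model often concerns only a few variables. If the model is collapsible onto a set containing them, the analysis can be carried out in the submodel on that set. One therefore wants the smallest such set, often for many choices of variables in the same graph.

Asmussen and Edwards [4] and Frydenberg [8] characterized collapsibility in terms of the graph, and Madigan and Mosurski [17] found the minimal set for decomposable models. Wang, Guo and He [23] proved that the minimal set exists and is unique for any undirected graph. They computed it from the prime blocks, which the method of Tarjan [21] and Leimer [16] supplies in time $O(nm)$. Later algorithms absorb induced paths (Heng and Sun [11]) or minimal separators (Heng, He, Sun and Guo [10]). They are faster in experiments, but their bound is still $O(nm)$; see [10, Theorem 3 and Remark 2]. In graph theory the minimal set is known as the monophonic convex hull [7].

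For the prime blocks themselves, Coudert and Ducoffe [6] obtained time $O(n^\omega\log n)$, where $\omega$ is an exponent for matrix multiplication, and better bounds when a minimal triangulation can be found quickly. Heng, Sun and Guo [12] avoid triangulation by combining maximum cardinality search with repeated hull computations, with a stated bound of $O(nm)$. For general graphs with $m=O(n)$, none of these bounds is better than quadratic.

The goal of this paper is to remove the quadratic cost. Put $M=n+m$. Our main result, Theorem 3.1, has three parts.

First, a search taking time $O(M\log^2M)$ reduces the problem to deciding which of certain sets, of total size at most $m$, are complete. Second, these sets can all be tested in time $O(M^{(\omega+3)/4}\log M)$, which is $O(M^{1.343})$. This also improves the bound $O(M^{2\omega/(\omega+1)})$, about $M^{1.407}$, of Kloks, Kratsch and Müller [14] for listing simplicial vertices. Third, once the tests are done, the minimal set for any variables of interest is found in time nearly linear in the size of the collapsed graph, however large the original graph is. Theorem 3.2 shows that the completeness tests cannot be avoided, even for two variables of interest.

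We now fix the terminology. Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices and $m$ edges, given by adjacency lists, and call $M=n+m$ its *size*. The neighbors of $x$ form $N(x)$, and $N[x]=N(x)\cup\{x\}$. For $X\subseteq V$, the induced subgraph is $G(X)=(X,E(X))$, and $G-X=G(V\setminus X)$. The *boundary* $\partial X$ consists of the vertices outside $X$ with a neighbor in $X$. Connected components are regarded as vertex sets.

A set, possibly empty, is *complete* if its vertices are pairwise adjacent. The clique number $\kappa$ is the largest size of a complete set, so $\kappa=O(\sqrt M)$. A vertex $x$ is *simplicial* if $N(x)$ is complete. A graph is *prime* if it cannot be disconnected by deleting a complete set, and a *prime block* is a maximal vertex set inducing a prime graph.

A multinomial or Gaussian graphical model $\mathcal P_G$ is *collapsible* onto $B$ if the $B$-marginal of each of its distributions lies in $\mathcal P_{G(B)}$. We call $B$ *convex* if $\partial D$ is complete for every component $D$ of $G-B$. In particular, complete sets are convex.

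**Proposition 1.1** ([4], [8], [23, Proposition 2.1 and Theorem 2.4]). *A multinomial or Gaussian graphical model $\mathcal P_G$ is collapsible onto $B$ if and only if $B$ is convex, and this holds if and only if $B$ contains every induced path with both ends in $B$. Every $A\subseteq V$ has a convex superset $\langle A\rangle$ that is contained in all of its convex supersets.*

We call $\langle A\rangle$ the *minimal set* of $A$. Our algorithms are deterministic and use words of $O(\log M)$ bits. Adjacency is tested in time $O(\log n)$ by searching sorted lists.

Throughout, $\omega\in(2,3]$ is any constant such that two $d\times d$ zero-one matrices can be multiplied over the integers in time $O(d^\omega)$. By [1] we may take $\omega=2.3714$, and our numerical exponents use this value. The bound $9/4$ announced in [19] would lower $1.343$ to any number above $21/16$.

## 2. More on complete boundaries

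We number the vertices one at a time. At each step we select a component $H$ of the graph induced by the unnumbered vertices and number one vertex of $H$. The *label* of $y\in H$ is its number of numbered neighbors, which is $|N(y)\cap\partial H|$. A vertex of largest label in $H$ is called *leading*. Maximum cardinality search, due to Tarjan and Yannakakis [22], always numbers a leading vertex. We add a rule for breaking ties.

**Definition.** A leading vertex $x\in H$ is *admissible* if

(a) $x$ is adjacent to every vertex of $\partial H$, or

(b) for some $s\in\partial H\setminus N(x)$ there is a path from $x$ to $s$, with interior in $H$, all of whose leading interior vertices are adjacent to $s$.

An admissible vertex always exists. If a leading vertex is not adjacent to some $s\in\partial H$, join it to $s$ through $H$ and take the last leading vertex of the path that is not adjacent to $s$.

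**Lemma 2.1.** *Let $x$ be admissible in $H$, let $K$ be complete, and let $D$ be a component of $G-K$ containing $x$. If $D\cap\partial H=\emptyset$, then $\partial H\subseteq K$.*

*Proof.* Put $S=\partial H$. Since $N(x)\subseteq D\cup K$, we have $N(x)\cap S\subseteq K\cap S$. This settles case (a).

In case (b), suppose that some $s'\in S$ is outside $K$. Since $s'\notin D$, a path from $x$ to $s'$ with interior in $H$ must meet $K$. Thus $K\cap H\ne\emptyset$. Every $y\in K\cap H$ satisfies
$$N(y)\cap S\supseteq K\cap S\supseteq N(x)\cap S,$$
and these three sets are equal because $x$ is leading. Hence the vertex $s$ of (b) is not in $K$, and every vertex of $K\cap H$ is leading and nonadjacent to $s$. The path in (b) therefore avoids $K$. This gives $s\in D\cap S$, a contradiction. □

Fix a numbering in which each vertex $x$ is admissible in the component $H_x$ from which it is taken. Each component of $G(H_x\setminus\{x\})$ is $H_y$ for its first numbered vertex $y$, and we write $p(y)=x$. This defines the usual elimination forest, in which $H_x$ consists of $x$ and its descendants. For a nonroot $y$,
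$$p(y)\in\partial H_y\subseteq\partial H_{p(y)}\cup\{p(y)\}.\tag{2.1}$$
In particular, $\partial H_y$ consists of proper ancestors of $y$, all numbered before $y$.

Call $t$ a *head* if $\partial H_t$ is complete. Every root is a head. Let $h(y)$ be the first head on the path from $y$ to its root, so that $h(t)=t$ for a head $t$. For each head $t$ put
$$S_t=\partial H_t,\qquad R_t=\{y:h(y)=t\},\qquad U_t=R_t\cup S_t .$$
The heads form a rooted forest $T$ in which the parent of a nonroot $c$ is $h(p(c))$. From now on, "child" refers to $T$.

**Proposition 2.2.** *Let $t$ be a head.*

(i) *The set $H_t$ is the disjoint union of $R_t$ and the sets $H_c$ for the children $c$ of $t$, and no edge joins two of the sets $H_c$. Each $S_c$ is contained in $U_t$ and meets $R_t$.*

(ii) *Every vertex of $S_t$ has a neighbor in $R_t$.*

(iii) *The set $U_t$ is convex.*

(iv) *For every complete $K$, at most one component of $G-K$ meets $U_t$.*

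*Proof.* The partition in (i) follows from the definitions. Induction using (2.1) gives $\partial H_y\subseteq U_t$ whenever $y\in R_t$ or $y$ is a child of $t$. Also $p(c)\in S_c\cap R_t$ for each child $c$. Since $U_t$ is disjoint from every $H_c$, (i) follows.

A vertex $s\in S_t$ has a neighbor in $R_t$ or in some $H_c$. In the latter case $s$ and $p(c)$ are distinct vertices of the complete set $S_c$. This proves (ii).

A component of $G-U_t$ is either some $H_c$ or disjoint from $H_t\cup S_t$. Its boundary is accordingly $S_c$ or a subset of $S_t$, which proves (iii).

For (iv), suppose that a component $D$ of $G-K$ meets $U_t$ but not $S_t$. Let $y$ be the first numbered vertex of $D\cap U_t$. Then $y\in R_t$, and $\partial H_y$ misses $D$ because it consists of earlier vertices of $U_t$. Lemma 2.1 gives $\partial H_y\subseteq K$. Thus $y$ is a head, so $y=t$ and $S_t\subseteq K$. Now no component meets $S_t$, and the same argument shows that every component meeting $U_t$ contains $t$.

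If there is no such $D$, every component meeting $U_t$ meets the complete set $S_t$. Again there is at most one. □

**Corollary 2.3.** *The prime blocks of $G$ are the sets $U_t$ for which no child $c$ of $t$ has $S_c=U_t$.*

*Proof.* Let $K\subseteq U_t$ be complete. By (iv), any two vertices of $U_t\setminus K$ are joined in $G-K$. A shortest such path is induced, so it lies in $U_t$ by (iii). Thus $G(U_t)$ is prime.

Conversely, let $G(P)$ be prime and nonempty, and take a deepest head $t$ with $P\cap R_t\neq\emptyset$. Then $P\cap H_t\subseteq R_t$. It follows that $P\subseteq U_t$, since otherwise deleting $P\cap S_t$ would disconnect $G(P)$.

Finally, if $U_t\subseteq U_{t'}$ with $t'\ne t$, then $t\in S_{t'}$, so $t'\in H_c$ for a child $c$ of $t$. As $U_{t'}\subseteq H_c\cup S_c$, we get $U_t=S_c$. In the other direction, $U_t=S_c$ implies $U_t\subsetneq U_c$. □

The next lemma identifies vertices that a convex set must contain. Part (i) is the familiar rule that two nonadjacent vertices of a prime block force the whole block [7], [23].

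**Lemma 2.4.** *Let $B$ be convex, let $r$ be a head, and let $c$ be a child of $r$ in (ii) and (iii).*

(i) *If $B\cap U_r$ is not complete, then $U_r\subseteq B$.*

(ii) *If $B$ meets $H_c$ and $B\cap U_r\not\subseteq S_c$, then $S_c\subseteq B$.*

(iii) *If $B$ meets $H_c$ and $H_{c'}$, where $c'$ is another child of $r$ with $|S_{c'}|\ge|S_c|$, then $S_c\subseteq B$.*

*Proof.* Suppose $y\in U_r\setminus B$, and let $D$ be the component of $G-B$ containing $y$. Then $\partial D$ is complete and $D$ is a component of $G-\partial D$. Proposition 2.2(iv) gives $U_r\subseteq D\cup\partial D$. Hence $B\cap U_r\subseteq\partial D$, which proves (i).

For (ii) and (iii), suppose further that $y\in S_c$. A path from $y$ through $H_c$ to $B\cap H_c$ first enters $B$ at a vertex of $H_c\cap\partial D$. That vertex is adjacent to all the others in $\partial D$, so
$$B\cap U_r\subseteq\partial D\cap U_r\subseteq S_c .$$
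This contradicts the hypothesis of (ii).

In (iii), if $S_{c'}$ met $D$, the same argument would put a vertex of $H_{c'}$ in $\partial D$. This is impossible because no edge joins $H_c$ to $H_{c'}$. Therefore $S_{c'}\subseteq\partial D\cap U_r\subseteq S_c\setminus\{y\}$, contrary to $|S_{c'}|\ge|S_c|$. □

## 3. An algorithm for finding the minimal set by admissible search

The algorithm consists of three procedures. Only the last depends on the variables of interest.

**Algorithm** Minimal_Set_Search

**Input:** An undirected graph $G=(V,E)$ and a nonempty set $A\subseteq V$.

**Output:** The minimal set $B=\langle A\rangle$.

```
Begin
  // Searching procedure
  while some vertex is unnumbered do
    choose a component H of the unnumbered vertices;
    number an admissible vertex x of H;
    if x is not a root and ∂H ⊆ N[p(x)]
      then record ∂H as the candidate of x;
  end while
  // Testing procedure
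  decide which candidates are complete;
  take as heads the roots and the vertices with complete candidates;
  build T and the sets R_t, S_t;
  // Expanding procedure
  B ← ∅;
  for each root t with A ∩ H_t ≠ ∅ do Expand(t, ∅);
end

Procedure Expand(t, K)
  1  r ← the deepest head in H_t with A ∩ H_t ⊆ H_r and K ⊆ S_r;
  2  c_1, ..., c_q ← the children c of r with A ∩ H_c ≠ ∅,
       where c_1 has the largest |S_c| (possibly q = 0);
  3  Q ← K ∪ (A ∩ R_r) ∪ S_{c_2} ∪ ... ∪ S_{c_q};
  4  if q ≥ 1 and Q ⊈ S_{c_1} then Q ← Q ∪ S_{c_1};
  5  if Q is not complete then Q ← U_r;
  6  B ← B ∪ Q;
  7  for i = 1 to q do Expand(c_i, Q ∩ S_{c_i});
```

Collecting candidate separators and then testing them is also the plan of [21], [16] and [6], where the candidates come from a minimal triangulation. Here Lemma 2.1 takes the place of the triangulation. The expanding procedure, like the algorithm of [10], adds only vertices that are forced. Line 1 lets it jump over parts of $T$ that contribute nothing.

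**Theorem 3.1.** *Let $G$ be an undirected graph with $n$ vertices, $m$ edges, size $M$ and clique number $\kappa$.*

(i) *The searching procedure takes time $O(M\log^2M)$ and records at most $n$ candidates, of total size at most $m$.*

(ii) *The searching and testing procedures together take time*
$$O\Big(M\log^2M+\min\big\{\kappa M,\ n^\omega,\ M^{(\omega+3)/4}\log M\big\}\Big).$$
*They produce a data structure of $O(M)$ words and the list of prime blocks. The bound with $\kappa M$ uses no matrix multiplication.*

(iii) *Given this structure and any nonempty $A\subseteq V$, the expanding procedure returns $B=\langle A\rangle$ in time $O\big((|B|+|E(B)|)\log M\big)$.*

*In particular, the minimal set for a multinomial or Gaussian graphical model can be found in time $O(M^{1.343})$.*

The proof is given in Section 7. Apart from the logarithm, the time in (iii) is what is needed to write down $G(B)$. The next theorem, proved in Section 6, locates the difficulty of the problem.

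**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold for every nondecreasing function $f$.*

(i) *If the simplicial vertices of all graphs of size $M$ can be listed in time $f(M)$, then minimal sets can be found in time $O(M\log^2M+f(CM))$.*

(ii) *If minimal sets for $|A|=2$ can be found in time $f(M)$, then simplicial vertices can be listed in time $O(M+f(CM))$, and a triangle in a graph with $k$ vertices can be detected in time $O(k^2+f(Ck^2))$.*

Thus, for each $\gamma>1$, minimal sets can be found in time $O(M^\gamma)$ if and only if simplicial vertices can be listed in that time. Moreover, a polynomial improvement of our $O(M^{3/2})$ bound without fast matrix multiplication would detect triangles in time $O(k^{3-\varepsilon})$ without it. An exponent below half the optimal matrix multiplication exponent would refute the triangle detection hypothesis discussed in [18]. We do not close the gap between $\omega/2$ and $(\omega+3)/4$.

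## 4. An example

Let $G$ consist of the cycle $1,2,3,4$, a vertex $5$ adjacent to $2$ and $3$, and a vertex $6$ adjacent to $2$. After $1$ and $2$ are numbered, the component $\{3,4,5\}$ has boundary $\{1,2\}$, and all three of its vertices are leading.

Ordinary maximum cardinality search could number $5$ next. The complete separator $\{2,3\}$ would then never appear as a boundary. But $5$ is not admissible: the only relevant path is $5,3,4,1$, and the leading vertex $3$ is not adjacent to $1$. Vertex $3$ is admissible, and numbering it leads to the following heads.

| head $t$ | 1 | 2 | 3 | 5 | 6 |
|---|---|---|---|---|---|
| parent in $T$ | none | 1 | 2 | 3 | 2 |
| $S_t$ | $\emptyset$ | $\{1\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{2\}$ |
| $R_t$ | $\{1\}$ | $\{2\}$ | $\{3,4\}$ | $\{5\}$ | $\{6\}$ |

For $A=\{5,6\}$, the first call finds $r=2$ and $Q=\{2\}$. The call Expand$(3,\{2\})$ jumps to $r=5$ without reading $U_3$, and the output is $\{2,5,6\}$. For $A=\{1,5\}$, the procedure stops at $r=3$ and forms $Q=\{1,2,3\}$. This set is not complete, so the cycle is added and the output is $\{1,2,3,4,5\}$.

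## 5. Minimal sets for mixed graphical models

Suppose that $V=\Gamma\cup\Delta$, with continuous variables $\Gamma$ and discrete variables $\Delta$. Form $G^\star$ by adding a vertex $\star$ adjacent to all of $\Delta$. Building on [8], Wang, Guo and He [23, Theorem 5.2] showed that the mixed graphical model is collapsible onto $B$ if and only if $B\cup\{\star\}$ is convex in $G^\star$.

**Theorem 5.1.** *For a mixed graphical model on $G$, after preprocessing within the bound of Theorem 3.1(ii), the minimal collapsible set $B$ containing any nonempty $A\subseteq V$ can be found in time $O((|B|+|E(B)|)\log M)$.*

*Proof.* Apply Theorem 3.1 to $G^\star$ and $A\cup\{\star\}$. The graph $G^\star$ has $n+1$ vertices, size at most $2M+1$ and clique number at most $\kappa+1$. The output is $B\cup\{\star\}$, which spans at most $|E(B)|+|B|$ edges. □

## 6. The cost of testing many sets for completeness

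Separating vertices by degree before multiplying matrices is a method of Alon, Yuster and Zwick [2], also used in [14]. We gain by applying matrix multiplication to the vertices of low degree as well. A complete set lies in the closed neighborhood of each of its vertices, so sets sharing a vertex of low degree can be tested together with one small matrix.

**Proposition 6.1.** *Let $\mathcal S$ be a family of nonempty vertex sets of total size at most $2M$. Its complete members can be identified in time* (i) *$O(\kappa M)$;* (ii) *$O(n^\omega)$, if $|\mathcal S|\le n$; and* (iii) *$O(M^{(\omega+3)/4}\log M)$.*

*Proof.* (i) Order each set. In round $i\ge2$, consider the sets with at least $i$ elements whose first $i-1$ elements form a complete set. Group them by their $i$th element $v$. For each group, mark $N(v)$, check the first $i-1$ elements of each set, and remove the marks. A round costs $O(M)$, and no set survives round $\kappa+1$.

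(ii) Consider $q$ subsets of a set $W$ with $|W|\le d$. Let $Z$ be their incidence matrix and $J$ the adjacency matrix of $G(W)$. A set $S$ is complete exactly when
$$\sum_{v\in S}(ZJ)_{S,v}=|S|(|S|-1).$$
Cutting $Z$ into blocks of $d$ rows, we test all $q$ sets, once $J$ is available, in time
$$O\big((q+d)\,d^{\omega-1}\big).\tag{6.1}$$
Taking $W=V$ proves (ii).

(iii) Put $\tau=M^{(\omega-1)/4}\le\sqrt M$, so that
$$M\tau=\frac M\tau\,M^{(\omega-1)/2}=M^{(\omega+3)/4}.\tag{6.2}$$
Call a vertex *light* if its degree is at most $\sqrt M$, and *heavy* otherwise. There are at most $2\sqrt M$ heavy vertices, and at most $2M/\tau$ sets have more than $\tau$ elements. We distinguish three kinds of sets.

*Sets with at most $\tau$ elements.* Test every pair. This takes $O(M\tau)$ adjacency tests in all.

*Larger sets with at most $\tau$ light vertices.* Test every pair containing a light vertex, again with $O(M\tau)$ tests in all. Then test the heavy parts together by (6.1), with $q\le2M/\tau$ and $d=O(\sqrt M)$. By (6.2), this is within the claimed bound.

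*Sets with more than $\tau$ light vertices.* We assign each such set to one of its light vertices by the greedy covering rule of Chvátal [5]. Put $d_v=|N[v]|$, so that $\sum_vd_v\le2M$. While $q>0$ sets are unassigned, let $q_v$ be the number of them containing $v$. Choose a light $v$ maximizing $q_v/d_v$, and assign those $q_v$ sets to it. With a priority queue, the whole process takes time $O(M\log M)$.

At each choice the sum of $q_v$ over the light vertices exceeds $q\tau$. Hence the chosen vertex satisfies
$$d_v\le\frac{2M}\tau\cdot\frac{q_v}q\le\frac{2M}\tau\Big(\frac1q+\frac1{q-1}+\dots+\frac1{q-q_v+1}\Big).$$
Summing over the set $X$ of chosen vertices gives $\sum_{v\in X}d_v=O((M/\tau)\log M)$.

For each $v\in X$, reject the assigned sets that are not contained in $N[v]$. Test the others by (6.1) with $W=N[v]$. Since $d_v\le\sqrt M+1$, and the numbers of assigned sets sum to at most $2M/\tau$, the products cost
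$$O\Big(\Big(\frac M\tau+\sum_{v\in X}d_v\Big)M^{(\omega-1)/2}\Big)=O\big(M^{(\omega+3)/4}\log M\big).$$
Forming the adjacency matrices costs $O(\sum_{v\in X}d_v^2\log M)=O((M/\tau)\sqrt M\log^2M)$, which is smaller because $\omega>2$. □

Applying (iii) to the nonempty sets $N(v)$ gives the following.

**Corollary 6.2.** *The simplicial vertices of a graph of size $M$ can be listed in time $O(M^{(\omega+3)/4}\log M)$.*

*Proof of Theorem 3.2.* (i) Run the searching procedure. For each candidate $S$, add a new vertex $z_S$ with neighborhood $S$. By Theorem 3.1(i), the new graph has size at most $2M$. The vertex $z_S$ is simplicial exactly when $S$ is complete, so listing simplicial vertices performs all the tests. The remaining work takes time $O(M\log M)$, by Steps 2 and 5 of Section 7.

(ii) Given a graph $G$ and a family $\mathcal S$, add the vertices $z_S$ as above. Also add two nonadjacent vertices $a,b$, each with neighborhood $V$. A convex set contains every common neighbor of two of its nonadjacent vertices. Therefore $\langle\{a,b\}\rangle$ contains
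$$\{a,b\}\cup V\cup\{z_S:S\text{ is not complete}\}.$$
The components outside this set are single vertices with complete boundaries, so it equals $\langle\{a,b\}\rangle$. Taking $\mathcal S=(N(v))_{v\in V}$ lists the simplicial vertices of $G$.

For triangles we use complementation, as in the reductions of Kratsch and Spinrad [15]; see also [6]. Given a graph $F$ on $k$ vertices, let $G$ be its complement and let $\mathcal S$ consist of the neighborhoods in $F$. The constructed graph has size $O(k^2)$, and $F$ has a triangle exactly when some member of $\mathcal S$ is not complete in $G$. □

## 7. Validity and running time of the algorithm

We begin with two lemmas and then prove Theorem 3.1 in steps.

**Lemma 7.1.** *Summing over the nonroot vertices $x$, we have $\sum_x|\partial H_x\cap N[p(x)]|\le m$.*

*Proof.* To each pair $(x,s)$ with $s\in\partial H_x\cap N[p(x)]$, assign the edge $sy$, where $y$ is the first numbered neighbor of $s$ in $H_x$. Since $s$ is numbered before $y$, the edge determines both $s$ and $y$.

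Suppose distinct pairs $(x,s)$ and $(x',s)$ receive the same edge. Then $H_x$ and $H_{x'}$ intersect, so we may assume $H_{x'}\subsetneq H_x$. The vertex $p(x')$ lies in $H_x$. It therefore differs from $s$, and so is adjacent to $s$. But it is numbered before $y\in H_{x'}$, contrary to the choice of $y$ for $(x,s)$. Thus the assignment is injective. □

**Lemma 7.2.** *Let $c$ be a head, and let $X$ and $Y$ be convex sets with $S_c\subseteq X\subseteq V\setminus H_c$ and $S_c\subseteq Y\subseteq H_c\cup S_c$. Then $X\cup Y$ is convex.*

*Proof.* A component $D$ of $G-(X\cup Y)$ avoids $S_c$, so it lies in $H_c$ or outside $H_c\cup S_c$. In the first case $\partial D\subseteq Y$, and $D$ is a component of $G-Y$. In the second case $\partial D\subseteq X$, and $D$ is a component of $G-X$. Either way $\partial D$ is complete. □

**Step 1: Cost of the searching procedure.** We use two known deterministic data structures.

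- A spanning forest can be maintained under edge insertions and deletions in amortized time $O(\log^2n)$ per update, each update changing at most two forest edges (Holm, de Lichtenberg and Thorup [13]).
- A forest with vertex weights can be maintained under links, cuts and weight changes in amortized time $O(\log n)$ per operation. In the same time one can retrieve, for the tree path between two vertices, its length, its $j$th vertex, and its vertex of largest weight nearest a chosen end (dynamic trees [20], [3]).

With these we maintain a spanning forest of the unnumbered vertices, using the labels as weights. Each vertex records its component. Each component $H$ has two balanced search trees. One holds its vertices, ordered by label. The other holds, in lexicographic order, the pairs $(s,z)$ with $s\in\partial H$, $z\in H$ and $sz\in E$. By successor searches we can list distinct vertices of $\partial H$, each with a neighbor in $H$, at a cost of $O(\log n)$ apiece.

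When $x$ is numbered, delete its remaining edges one at a time. If a deletion splits a component, traverse the two spanning trees alternately to identify the one with fewer vertices. Move its vertices and their pairs to new search trees. A vertex $v$ is moved at most $\log_2n$ times, each time at cost $O((1+\deg v)\log n)$.

After the deletions, discard $x$. For each unnumbered neighbor $z$ of $x$, increase its label, insert $(x,z)$, and record $x$ as the parent associated with the component of $z$. All this maintenance costs $O(M\log^2M)$.

To find an admissible vertex of $H$, take a leading vertex $x_0$, with label $\lambda$. List $\partial H$ until a vertex $s$ not adjacent to $x_0$ appears. At most $\lambda+1$ vertices are listed, and $\lambda$ is at most the degree of the vertex eventually numbered. These scans therefore cost $O(M\log M)$ in total. If there is no such $s$, then $x_0$ satisfies (a).

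Otherwise let $z\in H$ be a neighbor of $s$, and let $x_0,\dots,x_k=z$ be the path in the spanning forest. Call $j\in\{0,\dots,k+1\}$ *good* if $x_j,\dots,x_k$ includes a leading vertex and the first such vertex is not adjacent to $s$. This can be decided in amortized time $O(\log n)$. The index $0$ is good and $k+1$ is not, so bisection finds a good $j$ for which $j+1$ is not good.

The vertex $x_j$ is leading, since otherwise $j+1$ would also be good. Hence $x_j$ is not adjacent to $s$. The next leading vertex of the path, if there is one, is adjacent to $s$. Follow the path from $x_j$ to that vertex, or to $z$ if there is none, and then step to $s$. This shows that $x_j$ satisfies (b). The bisections cost $O(n\log^2n)$ in total.

To decide whether $x$ has a candidate, list $\partial H_x$ before updating the structures, stopping at the first vertex outside $N[p(x)]$. By Lemma 7.1, these scans cost $O(M\log M)$ and the candidates have total size at most $m$. This proves Theorem 3.1(i).

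**Step 2: Validity and cost of the testing procedure.** If $x$ is a nonroot head, then (2.1) and the completeness of $\partial H_x$ give $\partial H_x\subseteq N[p(x)]$. Thus the procedure finds exactly the heads. The tests are made by Proposition 6.1; running its three methods in alternation achieves the smallest of their bounds.

We store $T$ with a preorder, the root above each head, the map $h$, and sorted lists of the sets $R_t$ and $S_t$. We also store the children of each head in preorder and a structure for lowest common ancestors [9]. Finally, for each vertex we store its neighbors $y$ sorted by the preorder position of $h(y)$. This takes time $O(M\log M)$ and space $O(M)$. Corollary 2.3 gives the prime blocks by comparing $|S_c|$ with $|U_t|$. This proves Theorem 3.1(ii).

**Step 3: Every output vertex belongs to $\langle A\rangle$.** Each call Expand$(t,K)$ has $A\cap H_t\ne\emptyset$ and $K\subseteq S_t$. The heads $r\in H_t$ with $A\cap H_t\subseteq H_r$ form a downward path from $t$ to the lowest common ancestor $\ell$ of the heads $h(a)$, $a\in A\cap H_t$. For $r$ on this path, a vertex $v\in K$ lies in $S_r$ exactly when it has a neighbor in $H_r$. So $K\subseteq S_r$ holds on a nonempty initial segment, and line 1 is well defined.

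Recursive calls go to disjoint subtrees strictly below $r$. Hence the procedure terminates, and different calls have different $r$. By Proposition 2.2(i), $Q\subseteq U_r$ at all times.

Assume inductively that $K\subseteq\langle A\rangle$, and apply Lemma 2.4 to the convex set $\langle A\rangle$. Its parts (iii), (ii) and (i) show, respectively, that $Q\subseteq\langle A\rangle$ after lines 3, 4 and 5. The sets passed on in line 7 are subsets of $Q$, so the induction continues. Thus $B\subseteq\langle A\rangle$.

**Step 4: The output is convex and contains $A$.** Each call is of one of two types.

($\alpha$) We have $q\ge1$ and $Q\subseteq S_{c_1}$ after line 3. Then $Q$ is complete and lines 4 and 5 leave it unchanged. Line 7 passes $Q$ to $c_1$ and $S_{c_i}$ to $c_i$ for $i\ge2$.

($\beta$) Otherwise, the final $Q$ contains every $S_{c_i}$, and line 7 passes $S_{c_i}$ to $c_i$ for every $i$.

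Let $Y$ be the union of the sets $Q$ formed by Expand$(t,K)$ and all calls below it. We prove, from the bottom up, that $Y$ is convex and that
$$K\cup(A\cap H_t)\subseteq Y\subseteq H_t\cup S_t .$$
Let $Y_i$ be the corresponding union for the call at $c_i$. The inclusions follow from those for the $Y_i$, together with $A\cap H_t=A\cap H_r$ and $U_r\subseteq H_r\cup S_r\subseteq H_t\cup S_t$.

In type ($\beta$), the set $Q$ is complete or equals $U_r$, so it is convex. Add $Y_1,\dots,Y_q$ to it in turn. In type ($\alpha$), start with the convex set $Y_1$, which contains $Q$, and add $Y_2,\dots,Y_q$. Just before $Y_i$ is added, the current set contains $S_{c_i}$ and is disjoint from $H_{c_i}$. Lemma 7.2 therefore applies at each addition, and $Y$ is convex.

The same lemma, with $S_t=\emptyset$, combines the results for different roots $t$. Thus $B$ is convex and contains $A$. Together with Step 3, this gives $B=\langle A\rangle$.

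**Step 5: Cost of the expanding procedure.** We first show that the final $Q$ of each call meets $R_r$. This is clear if $A\cap R_r\ne\emptyset$. If $q\ge2$, then $Q$ contains $S_{c_2}$, which meets $R_r$. In the remaining case $q=1$ and $A\cap H_t\subseteq H_{c_1}$. The choice of $r$ then forces $K\not\subseteq S_{c_1}$, so line 4 adds $S_{c_1}$, which meets $R_r$.

It follows that every vertex of $Q\cap S_r$ has a neighbor in $Q\cap R_r$. Indeed, either $Q$ is complete, or $Q=U_r$ and Proposition 2.2(ii) applies. Let $E_r$ consist of the edges of $G(B)$ whose later numbered end lies in $R_r$. All of $S_r$ is numbered before $R_r$, so
$$1\le|Q|\le|B\cap R_r|+|E_r| .$$
The sets $R_r$ are pairwise disjoint, as are the sets $E_r$. Summing over all calls gives
$$\sum|Q|\le|B|+|E(B)|.\tag{7.1}$$
Since $K\subseteq Q$ in each call, (7.1) also bounds the total size of the arguments $K$, as well as the number of calls.

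It remains to implement the individual lines. First sort $A$ by the preorder position of $h(a)$, in time $O(|A|\log M)$. Every $A\cap H_t$ is then an interval of this list and is passed by its endpoints.

*Line 1.* The head $\ell$ is the lowest common ancestor of the heads of the two ends of the interval. For each $v\in K$, we find the deepest ancestor $r_v$ of $\ell$, possibly $\ell$ itself, such that $H_{r_v}$ contains a neighbor of $v$. Subtrees are intervals in preorder. It therefore suffices to locate $\ell$ in the sorted neighbor list of $v$ and to take lowest common ancestors with the heads of the at most two entries on either side. Then $r$ is the highest of $\ell$ and the $r_v$. The cost is $O((1+|K|)\log M)$.

*Line 2.* The set $A\cap R_r$ is the initial part of the interval. Each successive child $c_i$, and the end of its subinterval, is found by binary search. The cost is $O(\log M)$ per recursive call.

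*Lines 3, 4, 6 and 7.* Keep $Q$ and $B$ in balanced search trees. Test $Q\subseteq S_{c_1}$ by looking up the elements of $Q$ in $S_{c_1}$. By the description in Step 4, a set $S_{c_i}$ is read in full only when it is passed as the argument of the call at $c_i$. Thus (7.1) bounds the number of operations, up to a constant factor.

*Line 5.* Since $Q\setminus R_r\subseteq S_r$ is complete, test only pairs with an end in $R_r$, and stop at the first nonadjacent pair. Every successful test finds a different edge of $E_r$, so there are at most $|E_r|+1$ tests. If $Q$ is replaced by $U_r$, reading $U_r$ is covered by (7.1).

The total time is $O((|B|+|E(B)|)\log M)$. This proves Theorem 3.1(iii) and completes the proof of the theorem. □

## References

1. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z. and Zhou, R. (2025). *More asymmetry yields faster matrix multiplication*. Proc. ACM-SIAM Symposium on Discrete Algorithms.
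2. Alon, N., Yuster, R. and Zwick, U. (1997). *Finding and counting given length cycles*. Algorithmica, **17**, 209–223.
3. Alstrup, S., Holm, J., de Lichtenberg, K. and Thorup, M. (2005). *Maintaining information in fully dynamic trees with top trees*. ACM Trans. Algorithms, **1**, 243–264.
4. Asmussen, S. and Edwards, D. (1983). *Collapsibility and response variables in contingency tables*. Biometrika, **70**, 567–578.
5. Chvátal, V. (1979). *A greedy heuristic for the set-covering problem*. Math. Oper. Res., **4**, 233–235.
6. Coudert, D. and Ducoffe, G. (2018). *Revisiting decomposition by clique separators*. SIAM J. Discrete Math., **32**, 682–694.
7. Dourado, M. C., Protti, F. and Szwarcfiter, J. L. (2010). *Complexity results related to monophonic convexity*. Discrete Appl. Math., **158**, 1268–1274.
8. Frydenberg, M. (1990). *Marginalization and collapsibility in graphical interaction models*. Ann. Statist., **18**, 790–805.
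9. Harel, D. and Tarjan, R. E. (1984). *Fast algorithms for finding nearest common ancestors*. SIAM J. Comput., **13**, 338–355.
10. Heng, P., He, S., Sun, Y. and Guo, J. (2025). *Revisiting Madigan and Mosurski: collapsibility via minimal separators*. arXiv:2510.09024.
11. Heng, P. and Sun, Y. (2023). *Algorithms for convex hull finding in undirected graphical models*. Appl. Math. Comput., **445**, 127852.
12. Heng, P., Sun, Y. and Guo, J. (2026). *An efficient recursive decomposition algorithm for undirected graphs*. arXiv:2602.19189.
13. Holm, J., de Lichtenberg, K. and Thorup, M. (2001). *Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity*. J. ACM, **48**, 723–760.
14. Kloks, T., Kratsch, D. and Müller, H. (2000). *Finding and counting small induced subgraphs efficiently*. Inform. Process. Lett., **74**, 115–121.
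15. Kratsch, D. and Spinrad, J. (2006). *Between $O(nm)$ and $O(n^\alpha)$*. SIAM J. Comput., **36**, 310–325.
16. Leimer, H. G. (1993). *Optimal decomposition by clique separators*. Discrete Math., **113**, 99–123.
17. Madigan, D. and Mosurski, K. (1990). *An extension of the results of Asmussen and Edwards on collapsibility in contingency tables*. Biometrika, **77**, 315–319.
18. Nogler, J., Totschnig, A. and Vassilevska Williams, V. (2026). *Asteroidal triples and friends in (likely necessary) matrix multiplication time*. arXiv:2610.22133.
19. OpenAI (2026). *An upper bound of 9/4 for the matrix multiplication exponent*. Preprint, github.com/openai/math.
20. Sleator, D. D. and Tarjan, R. E. (1983). *A data structure for dynamic trees*. J. Comput. System Sci., **26**, 362–391.
21. Tarjan, R. E. (1985). *Decomposition by clique separators*. Discrete Math., **55**, 221–232.
22. Tarjan, R. E. and Yannakakis, M. (1984). *Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs*. SIAM J. Comput., **13**, 566–579.
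23. Wang, X., Guo, J. and He, X. (2011). *Finding the minimal set for collapsible graphical models*. Proc. Amer. Math. Soc., **139**, 361–373.
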